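# A Reflexivity Criterion for Approximately Solving Bounded Systems of Equilibrium Problems by Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general iterative algorithm of Duan and Zhao converges in norm to a common solution of finitely many equilibrium problems. We ask whether any deterministic method based on resolvents can produce a point at which all the dual gaps are small. Let $C$ be a bounded closed convex set in a separable Hilbert space, and let $X_C$ be the Banach space with unit ball $C-C$. We consider consistent systems of two or more bifunctions on $C$ that satisfy the standard conditions and are bounded above by $1$. A method that must stop can reach every accuracy if and only if $X_C$ is reflexive. Otherwise it can guarantee no accuracy below $1/2$. A method that need not stop can reach every accuracy if and only if $X_C$ is reflexive, or $X_C$ is separable and $C$ has a core point. On the unit ball of $\ell^p$ inside $\ell^2$, $1<p<2$, the optimal gap after $N$ resolvent calls has order $N^{1/p-1}$. All the lower bounds use only two convex minimization problems.

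**Key–Words:** System of equilibrium problems; Resolvent; Gap function; Reflexive Banach space; Lower bound.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a separable real Hilbert space $H$. Given bifunctions $F_1,\dots,F_M:C\times C\to\mathbb R$, the system of equilibrium problems studied by Combettes and Hirstoaga [1] asks for $x\in C$ with

$$F_k(x,y)\ge 0\qquad\text{for all } y\in C,\ k=1,\dots,M. \tag{1}$$

We write $EP(F)$ for the solution set belonging to one bifunction $F$, and $T_r^F$ for its resolvent. The resolvent and the standard conditions (A1)–(A4) are recalled in Section 2.

Duan and Zhao [2] combined resolvents with the general iterative method and obtained the following result.

**Theorem 1** [2, Theorem 16] *Let $F_1,\dots,F_M$ satisfy (A1)–(A4). Let $S_1,S_2,\dots:C\to C$ be strict pseudo-contractions, and suppose that the set $\Omega$ of their common fixed points solving (1) is nonempty. Let $W_n$ be the $W$-mappings of nonexpansive relaxations of the $S_i$, with weights in $(0,b]$, $b<1$. Let $f$ be a $\rho$-contraction and $A$ an $L$-Lipschitzian, $\eta$-strongly monotone operator, with $0<\mu<2\eta/L^2$ and $0<\gamma\rho<\mu(\eta-\mu L^2/2)$. Put*

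$$\begin{cases}u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=\beta_nx_n+(1-\beta_n)W_nu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\mu\alpha_nA)y_n.\end{cases}\tag{2}$$

*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\ge0$, $\limsup\beta_n<1$, $\liminf_n r_{k,n}>0$ and $r_{k,n+1}-r_{k,n}\to0$. Then $x_n$ converges in norm to the solution $x^*$ of the variational inequality for $\mu A-\gamma f$ on $\Omega$.*

Conditions (A1)–(A4) do not make $F_k$ continuous. So Theorem 1 leaves open whether any iterate nearly satisfies the inequalities (1). We measure this by the dual gaps

$$G_k(u)=\sup_{y\in C}F_k(y,u),\qquad G(u)=\max_{k}G_k(u).$$

The function $G$ is convex and nonnegative, and its zeros are the solutions of (1). We call $u\in C$ an *$\varepsilon$-solution* if $G(u)\le\varepsilon$. When $F_k(x,y)=g_k(y)-g_k(x)$, we have $G_k(u)=g_k(u)-\inf g_k$, and an $\varepsilon$-solution is just a point satisfying (1) up to $\varepsilon$.

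For one minimization problem, estimates of this error along the proximal point method are classical; see Güler [3]. If $C$ is bounded and $M=1$, a single resolvent call with a large parameter gives an $\varepsilon$-solution. In a system, however, each resolvent produces a point that is good only for its own problem. Accordingly, Davis and Yin [4] analyse splitting methods by evaluating two objectives at two different points, and they pass to one point under a Lipschitz assumption. Woodworth and Srebro [5] determined the complexity of proximal methods for sums of functions that are Lipschitz or smooth in the Hilbert norm. In that setting every accuracy can be reached.

The geometry of the domain is known to govern the complexity of methods that use local information [6, 7]. Kornowski and Shamir [8] showed that such methods cannot find small subgradients of Lipschitz convex functions in any bounded number of steps. These lower bounds concern a single function, so they do not apply to resolvents. We know of no earlier description of the domains on which resolvents yield approximate solutions of a system.

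This paper gives such a description for bounded $C$, for consistent systems of $M\ge2$ bifunctions bounded above by $1$, and for deterministic methods. The answer depends on the Banach space $X_C$ with unit ball $C-C$. Theorem 10 treats methods that must stop, Theorem 12 treats methods that may run forever, and Theorem 14 counts the calls. The table lists some consequences for $0<\varepsilon<1/2$.

| Set $C$ | $X_C$, up to isomorphism | Finding an $\varepsilon$-solution by resolvents |
|---|---|---|
| A set with an interior point | $H$ | Possible |
| Unit ball of $\ell^p$ in $\ell^2$, $1<p<2$ | $\ell^p$ | Takes order $\varepsilon^{-p/(p-1)}$ calls as $\varepsilon\to0$ |
| Unit ball of $\ell^1$ in $\ell^2$ | $\ell^1$ | Possible only if the method need not stop |
| $\{x\in\ell^2:x\ge0,\ \sum x_j\le1\}$ | $\ell^1$ | Impossible |
| $\{x\in L^2(0,1):0\le x\le1\}$ | $L^\infty$ | Impossible |

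When $X_C$ is reflexive, a correction of algorithm (2) makes the gap tend to zero and keeps the limit $x^*$ (Corollary 11). On the last two sets, no resolvent method can add this conclusion to Theorem 1. The final section gives an explicit example on the last set, which also covers randomized methods.

## 2 Preliminaries

From now on $C$ is bounded, with diameter $D>0$, and $M\ge2$ is fixed. The standard conditions on a bifunction $F$ are as follows, for all $x,y,z\in C$.

(A1) $F(x,x)=0$.

(A2) $F(x,y)+F(y,x)\le0$.

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$.

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2** [1, 9] *Let $F$ satisfy (A1)–(A4), and let $r>0$ and $q\in H$. Exactly one point $z=T_r^Fq\in C$ satisfies*

$$F(z,y)+\tfrac1r\langle y-z,z-q\rangle\ge0\qquad\text{for all }y\in C.$$

*The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

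A system is *admissible* if (1) has a solution and every $F_k$ satisfies (A1)–(A4) and $F_k\le1$. Then $0\le G_k\le1$.

A *minimization system* has $F_k(x,y)=g_k(y)-g_k(x)$ for $k=1,2$ and $F_k=0$ for $k\ge3$. Here $g_1,g_2:C\to[0,1]$ are convex and lower semicontinuous and have a common zero. Such a system is admissible, and $G=\max\{g_1,g_2\}$.

A *resolvent method* is a deterministic rule that knows $C$ and $M$ but not the bifunctions. At each step, depending on the answers received so far, it does one of three things:

- it makes a *call* $(k,r,q)$ and receives $T_r^{F_k}q$ exactly;
- it outputs a point of $C$ and continues;
- it outputs a point of $C$ and stops.

All other computations are unrestricted. For fixed $S_i$, $A$, $f$ and parameters, algorithm (2) is a resolvent method with outputs $u_n$.

After a translation we may assume that $0\in C$. The point $T_r^Fq$ depends only on the projection of $q$ onto the closed span of $C$, so we may also assume that this span is $H$. Then $\langle\xi,\cdot\rangle$ is nonconstant on $C$ for every $\xi\ne0$.

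Let $X=X_C$ be the linear span of $C-C$, with the norm

$$|x|=\inf\{t>0:x\in t(C-C)\}.$$

Since $C-C$ is symmetric, convex and weakly compact, $X$ is a Banach space with closed unit ball $C-C\supset C$. Moreover $\|x\|\le D|x|$. We regard each $\xi\in H$ as the element $\langle\xi,\cdot\rangle$ of $X^*$. Topological terms refer to $H$ unless $X$ is named.

A point $c\in C$ is a *core point* if for every $b\in C$ there is $\theta\in(0,1)$ with $c\in\theta b+(1-\theta)C$. The centre of a symmetric set is a core point. The simplex in the table has none, because for each of its points $c$ it contains a point $b$ that is dominated by no multiple of $c$.

**Lemma 3** *Let $z=T_r^{F_k}q$ and $\bar x\in EP(F_k)$. Then*

$$G_k(z)\le D\|q-z\|/r\qquad\text{and}\qquad\langle q-z,\bar x-z\rangle\le0.$$

**Proof:** By (A2) and Lemma 2, $F_k(y,z)\le\frac1r\langle y-z,z-q\rangle$ for all $y\in C$. Take the supremum over $y$ for the first inequality, and take $y=\bar x$ for the second. ∎

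**Lemma 4** *Let $z^1,\dots,z^M\in C$ satisfy $|z^k-z^1|\le\delta$ for all $k$. From these points and $C$ alone one can form $u\in C$ with $\|u-z^1\|\le M\delta D$ such that, for every admissible system,*

$$G_k(u)\le G_k(z^k)+M\delta,\qquad k=1,\dots,M.$$

**Proof:** Write $z^k-z^1=\delta(a_k-b_k)$ with $a_k,b_k\in C$ for $k\ge2$, and put

$$u=\frac{z^1+\delta(a_2+\dots+a_M)}{1+(M-1)\delta}.$$

In the numerator we may replace $z^1+\delta a_k$ by $z^k+\delta b_k$. Hence $u\in(1-t)z^k+tC$ for every $k$, where $t=(M-1)\delta/(1+(M-1)\delta)$. The claims follow because $G_k$ is convex and $0\le G_k\le1$. ∎

The next lemma is in the spirit of James's characterizations of reflexivity [10].

**Lemma 5**

*(i) If $X$ is reflexive, then $H$ is norm dense in $X^*$.*

*(ii) Let $X$ be nonreflexive and $0<\eta<1$. There are a point $e\in C$ and affine functions $\varphi_1,\varphi_2:C\to[0,1]$, continuous in the norm of $X$, such that $\varphi_1+\varphi_2=1$ and $e$ lies in the closure of $\{\varphi_k\ge1-\eta\}$ for both $k=1,2$.*

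**Proof:** (i) An element of $X^{**}=X$ that annihilates $H$ is zero.

(ii) Let $Y$ be the closure of $H$ in $X^*$. If $Y=X^*$, the weak topologies of $X$ and $H$ agree on $C-C$. This set is then weakly compact in $X$, and $X$ is reflexive. Thus $Y\ne X^*$, and Riesz's lemma gives $\psi\in X^*$ of norm $1$ with $\operatorname{dist}(\psi,Y)>1-\eta$.

Since $\sup_C\psi-\inf_C\psi=1$, the functions $\varphi_1=\psi-\inf_C\psi$ and $\varphi_2=1-\varphi_1$ map $C$ into $[0,1]$. The sets $C_k=\{\varphi_k\ge1-\eta\}$ are nonempty and convex.

Suppose their closures are disjoint. The closures are weakly compact, so some $\xi\in H$ satisfies $\langle\xi,a-b\rangle>0$ for all $a\in C_1$ and $b\in C_2$. If $a,b\in C$ and $\psi(a-b)\ge1-\eta$, then $a\in C_1$ and $b\in C_2$. Therefore $\psi$ has norm at most $1-\eta$ on $X\cap\xi^\perp$. By the Hahn–Banach theorem, $\operatorname{dist}(\psi,\mathbb R\xi)\le1-\eta$, a contradiction. ∎

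All our hard problems have the following form. For a nonempty closed convex set $K\subset C$, put

$$E_K=\operatorname{conv}\big((K\times\{0\})\cup(C\times\{1\})\big),\qquad g_K(u)=\min\{t:(u,t)\in E_K\}.$$

The set $E_K$ is convex and weakly compact. So $g_K:C\to[0,1]$ is convex and lower semicontinuous, and

$$\{g_K\le t\}=(1-t)K+tC,\qquad 0\le t\le1. \tag{3}$$

In particular, two such sets $K_1,K_2$ with a common point define a minimization system.

Write $T_r^K$ for the resolvent of $g_K(y)-g_K(x)$. It is the proximal mapping of $rg_K$ on $C$. Thus, if $u=T_r^Kq$ and $t=g_K(u)$, the pair $(u,t)$ is the unique minimizer of $J(y,s)=rs+\frac12\|y-q\|^2$ on $E_K$. Among the points of $E_K$ it is characterized by

$$\langle q-u,y-u\rangle\le r(s-t)\qquad\text{for all }(y,s)\in E_K. \tag{4}$$

For fixed $r$ and $q$ we put $\ell_K(y)=\langle q-u,y-u\rangle+rt$.

**Lemma 6** *Fix $r$ and $q$, and let $K,K'\subset C$ be nonempty, closed and convex.*

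*(i) We have $\ell_K\le0$ on $K$. If $K\subset K'$ and $\ell_K\le0$ on $K'$, then $T_r^{K'}q=T_r^Kq$.*

*(ii) The minimizer $(u,t)$ depends continuously on $K$ in the Hausdorff distance.*

*(iii) If $\varphi:C\to[0,1]$ is affine and $\varphi\ge a$ on $K$, then $\varphi(x)\ge a(1-g_K(x))$ for all $x\in C$.*

*(iv) If $K+s(C-C)\subset C$ with $s>0$, then $g_K$ is $1/s$-Lipschitz in the norm of $X$.*

**Proof:** (i) The first claim is (4) with $s=0$. Under the further hypothesis, the inequality in (4) holds on $K'\times\{0\}$ and on $C\times\{1\}$, hence on $E_{K'}$.

(ii) Let $K'$ be within Hausdorff distance $\rho$ of $K$, with minimizer $(u',t')$. Let $\Lambda$ be a Lipschitz constant of $\frac12\|\cdot-q\|^2$ on $C$. The two minimum values differ by at most $\Lambda\rho$. Choose $(u'',t')\in E_K$ with $\|u''-u'\|\le\rho$. By (4),

$$\tfrac12\|u''-u\|^2\le J(u'',t')-J(u,t)\le2\Lambda\rho.$$

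So $u'\to u$ as $\rho\to0$. Since $J(u',t')\to J(u,t)$, also $t'\to t$.

(iii) This follows from (3).

(iv) Let $x=(1-t)y+tc$ with $t=g_K(x)$, $y\in K$ and $c\in C$. For $x'\in C\setminus\{x\}$, put $h=|x'-x|/s$. If $t+h\le1$, then

$$x'=(1-t-h)y+tc+h\big(y+(x'-x)/h\big),$$

and the last bracket lies in $C$. Hence $g_K(x')\le t+h$. If $t+h>1$, this inequality is trivial. ∎

**Lemma 7** *If $z_j\to\bar x$, the closed convex hull of $\{\bar x,z_1,z_2,\dots\}$ consists of the sums $\theta\bar x+\sum_j\theta_jz_j$ with nonnegative coefficients adding up to $1$.*

**Proof:** The set $\{(\theta_j):\theta_j\ge0,\ \sum\theta_j\le1\}$ is convex and compact in the product topology. The affine mapping $(\theta_j)\mapsto\bar x+\sum\theta_j(z_j-\bar x)$ is continuous on it, so its image is closed and convex. ∎

## 3 Main results and their proofs

For the lower bounds we build the sets $K_1,K_2$ while the method runs, following the resisting oracle idea of Nemirovski and Yudin [6]. The difficulty is that a resolvent depends on the whole function. Lemma 8 overcomes it. Each call can be settled by adding one point to one set, and that point may be chosen anywhere in a small ball of $H$. Such a ball can be large in the norm of $X$.

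Fix $\lambda\in(0,1)$ and a nonempty set $V\subset(1-\lambda)C$, and put

$$P=V+\lambda C\subset C,\qquad B(w,\rho)=\{y\in C:\|y-w\|\le\rho\}.$$

A *position* is a triple $(Z_1,Z_2,U)$, where $Z_1,Z_2\subset C$ are finite, possibly empty, and $U=B(w,\rho)$ with $w\in P$ and $\rho>0$. Put $\widehat K_k=\operatorname{conv}(Z_k\cup U)$, which is weakly compact. A pair of nonempty closed convex sets $K_1,K_2$ *fits* the position if

$$Z_k\subset K_k\subset\widehat K_k,\qquad k=1,2.$$

A position $(Z_1',Z_2',U')$ *refines* $(Z_1,Z_2,U)$ if $U'\subset U$ and $Z_k\subset Z_k'\subset Z_k\cup U$. Refinement is transitive, and a pair that fits a refinement fits the original position. Calls with $k\ge3$ concern the zero bifunction and need no attention.

**Lemma 8** *Let $\dim H=\infty$. Given a position and a call $(k,r,q)$ with $k\in\{1,2\}$, there are $w\in P$ and $\rho>0$ with the following property. For each $z\in B(w,\rho)$ there is a refinement that adds $z$ to $Z_k$, adds no other point, and makes $T_r^{K_k}q$ the same for all pairs that fit it.*

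**Proof:** Write $Z=Z_k$ and $U=B(w_1,\rho_1)$. If $q\in\operatorname{conv}Z$, every fitting pair gives the answer $q$. We then take $w=w_1$ and $\rho=\rho_1$ and keep $U$.

Suppose that $q\notin\operatorname{conv}Z$. Choose $v\in V$ with $w_1\in R_0=v+\lambda C$. The set $R_0$ is convex and infinite dimensional. So it contains a point $w_0$ outside the affine hull of $Z\cup\{q\}$ with $\|w_0-w_1\|<\rho_1/2$. Then $q\notin\operatorname{conv}(Z\cup\{w_0\})$. For small $\sigma>0$, the set $R=(1-\sigma)w_0+\sigma R_0$ satisfies

$$R\subset P\cap B(w_1,\rho_1/2),\qquad q\notin K_0:=\operatorname{conv}(Z\cup R).$$

Let $(u,t)$ minimize $J$ on $E_{K_0}$. If $u=q$, then $\ell_{K_0}\equiv rt$, so $t=0$ by Lemma 6(i), and $q\in K_0$. Hence $u\ne q$. It follows that $\ell_{K_0}$ is nonconstant on $C$, and therefore on its homothetic copy $R$. Since $\ell_{K_0}\le0$ on $R$, some $w'\in R$ has $\ell_{K_0}(w')<0$.

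For $z\in C$ put $K(z)=\operatorname{conv}(Z\cup\{z\})$. Since $R$ is convex, $(u,t)\in E_{K(w)}$ for some $w\in R$. As $K(w)\subset K_0$, the pair $(u,t)$ also minimizes $J$ on $E_{K(w)}$. Thus $\ell_{K(w)}(w')<0$.

By Lemma 6(ii), there is $\rho\in(0,\rho_1/2]$ such that $\ell_{K(z)}<0$ on $B(w',\rho)$ for every $z\in B(w,\rho)$. Add such a $z$ to $Z_k$ and replace $U$ by $B(w',\rho)$. This is a refinement. By Lemma 6(i), every pair that fits it gives the answer $T_r^{K(z)}q$. ∎

**Lemma 9** *Let $(Z_1^n,Z_2^n,U_n)$ be positions, each refining the previous one, with radii $\rho_n\to0$. Let $\bar x$ be the common point of the $U_n$, and let $K_k$ be the closed convex hull of $\{\bar x\}\cup\bigcup_nZ_k^n$. Then:*

*(i) the pair $K_1,K_2$ fits all the positions;*

*(ii) $\bigcup_nZ_k^n$ is finite or can be listed as a sequence converging to $\bar x$;*

*(iii) $g_{\widehat K_k^n}(x)$ increases to $g_{K_k}(x)$ for every $x\in C$.*

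**Proof:** The point $\bar x$ and all points added after stage $n$ lie in $U_n$. This gives (i) and (ii).

The sets $\widehat K_k^n$ decrease and contain $K_k$. So $g_{\widehat K_k^n}(x)$ increases to some $t\le g_{K_k}(x)$. Every point of $\widehat K_k^n$ is within $2\rho_n$ of $K_k$. By (3), $x$ is within $2\rho_n$ of the closed set $(1-t)K_k+tC$ for all $n$. Hence $g_{K_k}(x)\le t$. ∎

Below we start with $Z_1=Z_2=\emptyset$ and halve the radius of $U$ after every step. The final pair $K_1,K_2$ will fit every position that occurred. Since the method is deterministic, its run on the final system is the run that we simulate.

**Theorem 10**

*(i) If $X$ is reflexive and $\varepsilon>0$, there is a resolvent method that stops with an $\varepsilon$-solution on every admissible system.*

*(ii) If $X$ is not reflexive and $0<\varepsilon<1/2$, then for every resolvent method there is a minimization system on which it does not stop with an $\varepsilon$-solution.*

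*(iii) If $M=2$ and $\varepsilon>1/2$, two calls give an $\varepsilon$-solution of every admissible system, whatever $X$ is.*

**Proof:** We treat the three statements in turn.

Step 1. Proof of (i).

Take $x_1\in C$ and define

$$z_n^0=x_n,\qquad z_n^k=T_1^{F_k}z_n^{k-1}\quad(1\le k\le M),\qquad x_{n+1}=z_n^M.$$

If $\bar x$ solves (1), Lemma 3 gives

$$\|z_n^k-\bar x\|^2+\|z_n^k-z_n^{k-1}\|^2\le\|z_n^{k-1}-\bar x\|^2.$$

Summing over $k$ and $n$, we see that $b_n:=D\max_k\|z_n^k-z_n^{k-1}\|\to0$. The method knows $b_n$, and $G_k(z_n^k)\le b_n$.

The differences $z_n^k-z_n^1$ are bounded in $X$ and tend to zero in $H$. By Lemma 5(i), they tend to zero weakly in $X$. Apply Mazur's lemma in $X^{M-1}$. It gives finitely many convex weights $\pi_n$, supported on indices with $b_n\le\varepsilon/2$, such that the points $\bar z^k=\sum_n\pi_nz_n^k$ satisfy

$$|\bar z^k-\bar z^1|\le\varepsilon/(2M),\qquad k=1,\dots,M.$$

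After each sweep the method checks whether such weights exist among the indices already computed. This needs no call and eventually succeeds. Then $G_k(\bar z^k)\le\varepsilon/2$ by convexity, and Lemma 4 gives an $\varepsilon$-solution.

Step 2. Proof of (ii).

Choose $\lambda,\eta>0$ so small that $a=(1-\lambda)(1-\eta)$ satisfies $1-1/(2a)>\varepsilon$. Take $e,\varphi_1,\varphi_2$ from Lemma 5(ii), and put $P=(1-\lambda)e+\lambda C$. Every point of $P$ lies in the closure of $\{\varphi_k\ge a\}$ for both $k$. Therefore we can answer every call by Lemma 8 while keeping

$$\varphi_k\ge a\ \text{ on }Z_k,\qquad k=1,2. \tag{5}$$

If the method never stops, Lemma 9 gives a minimization system on which it never stops.

Suppose that it stops with the output $u$ at the position $(Z_1,Z_2,U)$. Choose $k$ with $\varphi_k(u)\le1/2$, and then $\bar x\in U$ with $\varphi_k(\bar x)\ge a$. The sets $K_j=\operatorname{conv}(Z_j\cup\{\bar x\})$, $j=1,2$, have a common point and fit the position. Since $\varphi_k\ge a$ on $K_k$, Lemma 6(iii) gives

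$$g_{K_k}(u)\ge1-\frac1{2a}>\varepsilon.$$

Step 3. Proof of (iii).

Let $z^k=T_r^{F_k}0$ and $u=(z^1+z^2)/2$. By Lemma 3 and convexity, $G(u)\le\frac12+D^2/(2r)$. Take $r$ large. ∎

**Corollary 11** *In Theorem 1, suppose that $C$ is bounded, $X_C$ is reflexive and the system is admissible. From the points computed in (2), with no further call, one can form $v_m\in C$ such that $v_m\to x^*$ and $G(v_m)\to0$.*

**Proof:** Put $z_n^0=x_n$ and $z_n^k=T^{F_k}_{r_{k,n}}z_n^{k-1}$. The resolvents are nonexpansive and fix $x^*$, so $z_n^k\to x^*$. Since $\liminf_n r_{k,n}>0$, Lemma 3 gives $G_k(z_n^k)\to0$. As in Step 1, choose convex weights supported on indices $n\ge m$ such that $|\bar z^k-\bar z^1|\le1/m$ for all $k$. Let $v_m$ be the point given by Lemma 4. ∎

Algorithm (2) is not required to stop, so we next ask only that some output be good. The negative part will also allow *value calls*. In a value call the method names $k$, points $x,y\in C$ and any tolerance $\tau>0$. It receives some number within $\tau$ of $F_k(x,y)$.

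**Theorem 12** *The following statements are equivalent.*

*(a) There is a resolvent method whose outputs satisfy $\inf_nG(u_n)=0$ on every admissible system.*

*(b) Either $X$ is reflexive, or $X$ is separable and $C$ has a core point.*

*If (b) fails, then for every resolvent method, even one that also makes value calls, there are a minimization system and valid answers such that $G(u_n)>1/30$ for all $n$. If $X$ is not reflexive and $C$ has no core point, $1/30$ can be replaced by any $\varepsilon<1/2$.*

**Proof:** We argue in five steps.

Step 1. Statement (b) implies (a).

If $X$ is reflexive, run the method of Theorem 10 for $\varepsilon=1,1/2,1/3,\dots$.

Now let $X$ be separable and let $c$ be a core point. For each $b\in C$, both $b-c$ and $c-b$ lie in the convex cone generated by $C-c$. So $C-c$ is absorbing in $X$. It is also convex and closed in $X$. By Baire's theorem, $C$ has nonempty interior in $X$.

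If $\bar x$ solves (1) and $0<t<1$, then $G\le t$ on the subset $(1-t)\bar x+tC$ of $C$. This subset has nonempty interior in $X$. It is therefore enough to output a sequence that is dense in $C$ for the norm of $X$.

Step 2. Choice of parameters when (b) fails.

Now $X$ is not reflexive. Take $e,\varphi_1,\varphi_2$ from Lemma 5(ii), for a small $\eta$. We use

$$P=\alpha\Delta+\beta e+\lambda C,\qquad a=\beta(1-\eta),\qquad\theta_0=1-\varepsilon-\frac1{2a},$$

where $\Delta\subset C$ and $\alpha+\beta+\lambda=1$. Every point of $P$ again lies in the closure of $\{\varphi_k\ge a\}$ for both $k$. At least one of the following two cases occurs.

*Case I: $C$ has no core point.* Let $0<\varepsilon<1/2$. Take $\alpha=0$ and $\Delta=\{0\}$, and take $\lambda,\eta$ so small that $\theta_0>0$.

*Case II: $X$ is not separable.* Let $\varepsilon=1/30$ and $\alpha=1/4$. As $\lambda,\eta\to0$ and $\delta\uparrow1/2$, the product $\theta_0\alpha\delta$ tends to $3/80$. So we may fix $\lambda,\eta>0$ and $0<\delta<1/2$ with

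$$\theta_0\alpha\delta>\varepsilon. \tag{6}$$

Let $\Delta_0$ be a maximal subset of $C$ whose distinct points are more than $\delta$ apart in $X$. Every point of the unit ball $C-C$ is within $2\delta<1$ of the span of $\Delta_0$ in the norm of $X$. By Riesz's lemma this span is dense in $X$, so $\Delta_0$ is uncountable.

Let $\Delta$ consist of those points of $\Delta_0$ that are condensation points of $\Delta_0$ in $H$, a device familiar from Stegall [11]. Since $H$ is separable, $\Delta$ is nonempty and has no isolated point.

Step 3. The centres can avoid any given output.

For $u\in C$ and a finite nonempty set $Z\subset C$, let $Q(u,Z)$ be the set of $y\in C$ for which one can write

$$u=\theta y+\sigma z+tc \tag{7}$$

with $z\in\operatorname{conv}Z$, $c\in C$, $\theta\ge\theta_0$, $\sigma\ge0$, $0\le t\le\varepsilon$ and $\theta+\sigma+t=1$. This set is closed, because $C$ is weakly compact. We claim that $P\setminus Q(u,Z)$ is dense in $P$.

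In Case I, $u$ is not a core point. So there is $b\in C$ with $u\notin\theta b+(1-\theta)C$ for all $\theta\in(0,1)$. Given $\beta e+\lambda c_0\in P$, the points $\beta e+\lambda((1-s)c_0+sb)$, $0<s<1$, lie in $P\setminus Q(u,Z)$. They tend to the given point as $s\to0$.

In Case II, let $\alpha v+\beta e+\lambda c_0\in P$. Choose distinct $v_j\in\Delta$ with $v_j\to v$, and put $y_j=\alpha v_j+\beta e+\lambda c_0$. Suppose that infinitely many $y_j$ lie in $Q(u,Z)$. Pass to a subsequence of these along which the coefficients in (7) converge to $\theta,\sigma,t$, and the points of $\operatorname{conv}Z$ converge in $X$ to $z$. Then

$$|u-\theta y_j-\sigma z-tc_j|\to0$$

for suitable $c_j\in C$. Subtracting two such expressions gives $\theta\alpha|v_i-v_j|\le t+o(1)$ as $i,j\to\infty$. Hence $\theta_0\alpha\delta\le\varepsilon$, contrary to (6). So all but finitely many $y_j$ lie outside $Q(u,Z)$, and the claim is proved.

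Step 4. Construction of the system.

We use only positions that satisfy (5). Resolvent calls are answered by Lemma 8, as in Theorem 10.

When the method outputs $u$, put $Z=Z_1\cup Z_2\cup\{0\}$. By Step 3, we can replace $U$ by a smaller ball, centred in $P$, that is disjoint from $Q(u,Z)$.

To answer a value call, it suffices to fix $g_{K_k}(x)$ within $\tau/2$ at each of two points $x$. Let $m$ be the supremum of $g_{\widehat K_k}(x)$ over all refinements of the current position that satisfy (5). Pass to such a refinement with $g_{\widehat K_k}(x)>m-\tau/2$. At all later positions this quantity stays in $(m-\tau/2,m]$. By Lemma 9(iii), the final value $g_{K_k}(x)$ lies there too, so we may use $m$ as its approximation.

If the method stops, we continue halving the radius. Lemma 9 now gives sets $K_1,K_2$ with a common point $\bar x$, and all our answers are valid for their minimization system.

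Step 5. No output is an $\varepsilon$-solution.

Let $u$ be an output, and choose $k$ with $\varphi_k(u)\le1/2$. Suppose that $g_{K_k}(u)\le\varepsilon$. Let $z_j$ be the points ever added to $Z_k$. By (3) and Lemmas 7 and 9(ii),

$$u=\theta\bar x+\sum_j\theta_jz_j+tc,$$

where $c\in C$, $t\le\varepsilon$, and the coefficients are nonnegative with sum $1$. The series also converges in $X$, because $|z_j|\le1$. So (5) gives $a\sum_j\theta_j\le\varphi_k(u)\le1/2$, and hence $\theta\ge\theta_0$.

Let $Z$ and $U$ be the set and the ball chosen in Step 4 when $u$ was output. The point $\bar x$ and all points added later lie in the closed convex set $U$. Combining their terms yields a representation (7) with $y\in U$. This contradicts $U\cap Q(u,Z)=\emptyset$. Thus $G(u)>\varepsilon$ for every output. In particular, (a) fails. ∎

**Remark 13** On minimization systems, value calls let a method recognize a good output. Indeed, one resolvent call gives $z^k$ with $g_k(z^k)$ as small as we wish, and $F_k(z^k,u)=g_k(u)-g_k(z^k)$. So for these systems, a method using both kinds of call can stop at every prescribed accuracy exactly when (b) holds.

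We now count calls. The upper bound below adapts the incremental convex approximation of Donahue, Gurvits, Darken and Sontag [12]. By Pisier's theorem [13], its hypothesis holds for some $p>1$ whenever $X$ is superreflexive.

**Theorem 14**

*(i) Suppose that $X$ has an equivalent $p$-uniformly smooth norm, $1<p\le2$. There is $c>0$, depending only on $C$, $p$ and $M$, with the following property. For each $N\ge1$, some resolvent method with at most $N$ calls returns $u$ with $G(u)\le cN^{1/p-1}$ on every admissible system.*

*(ii) Let $H=\ell^2$ and $C=\{x:\|x\|_p\le1\}$, where $1<p<2$. For every resolvent method that stops after at most $N$ calls, there is a minimization system on which the returned point satisfies*

$$G(u)\ge\tfrac14(N+1)^{1/p-1}.$$

*Both functions of this system are $3$-Lipschitz for $\|\cdot\|_p$.*

Since $\ell^p$ is $p$-uniformly smooth, the two bounds match on this set.

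**Proof:**

Step 1. Proof of (i).

Let $\|\cdot\|_*$ be the smooth norm. By Xu's inequality [14], there is a constant $\Lambda$ such that for each $x\in X$ some $j(x)\in X^*$ satisfies

$$\|x+y\|_*^p\le\|x\|_*^p+j(x)(y)+\Lambda|y|^p\qquad\text{for all }y\in X. \tag{8}$$

A uniformly smooth space is reflexive, so Lemma 5(i) applies. Since $G\le1$, we may assume that $N\ge M$. We start from $s_2=\dots=s_M=0$ and perform $n=\lfloor N/M\rfloor$ rounds.

In each round, choose $\xi_k\in H$ within distance $1$ of $j(s_k)$ in $X^*$ for $k\ge2$, and put $\xi_1=-\sum_{k\ge2}\xi_k$. Make the calls

$$z^k=T_r^{F_k}(-D^2\xi_k),\qquad r=nD\big(D+D^2\max_k\|\xi_k\|\big).$$

Let $\bar x$ solve (1). Lemma 3 gives $G_k(z^k)\le1/n$ and

$$D^2\langle\xi_k,z^k-\bar x\rangle\le\langle z^k,\bar x-z^k\rangle\le D^2.$$

Consequently

$$\sum_{k\ge2}\langle\xi_k,z^k-z^1\rangle=\sum_{k=1}^M\langle\xi_k,z^k-\bar x\rangle\le M.$$

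Add $z^k-z^1$ to $s_k$. By (8), the sum $\sum_k\|s_k\|_*^p$ grows by at most $M+(M-1)(1+\Lambda)$.

Let $\bar z^k$ be the average of the $z^k$ over the $n$ rounds. Then $G_k(\bar z^k)\le1/n$ and $|\bar z^k-\bar z^1|=|s_k|/n\le c'n^{1/p-1}$ for a constant $c'$. Lemma 4 completes the proof of (i).

Step 2. Proof of (ii).

Put $\delta=(N+1)^{1/p-1}$, $\lambda=\delta/6$ and $P=\lambda C$. For a finite nonempty set $I$ of coordinates, let $d_I=(\#I)^{-1/p}\mathbf 1_I$. Then $\|d_I\|_p=1$, while $\|d_I\|_2\to0$ as $\#I\to\infty$.

For each call, take $w$ and $\rho$ from Lemma 8. Choose $I$ disjoint from all earlier sets of coordinates, with $\|d_I\|_2\le\rho$. Use $z=w+\frac12d_I$ if $k=1$, and $z=w-\frac12d_I$ if $k=2$.

Suppose the method returns $u$ when the ball is $U=B(w,\rho)$. Choose one more such set $I_0$, with $\|d_{I_0}\|_2\le\rho$. At most $N+1$ sets $I$ have been used. By Hölder's inequality, the functional

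$$\psi(x)=\delta\sum_I(\#I)^{1/p-1}\sum_{i\in I}x_i$$

maps $C$ into $[-1,1]$. Moreover $\psi(d_I)=\delta$ for each of these sets. Put $\varphi_1=(1+\psi)/2$ and $\varphi_2=(1-\psi)/2$. Then (5) holds with

$$a=\tfrac12\big(1+\tfrac\delta2-\lambda\big)=\tfrac12\big(1+\tfrac\delta3\big).$$

Choose $k$ with $\varphi_k(u)\le1/2$. Let $\bar x=w\pm\frac12d_{I_0}\in U$, with the sign chosen so that $\varphi_k(\bar x)\ge a$. The pair $K_j=\operatorname{conv}(Z_j\cup\{\bar x\})$ fits the position, and Lemma 6(iii) gives

$$g_{K_k}(u)\ge1-\frac1{2a}=\frac{\delta}{3+\delta}\ge\frac\delta4.$$

Finally, $K_j\subset\frac23C$ and $|x|=\frac12\|x\|_p$. Lemma 6(iv) with $s=1/6$ gives the Lipschitz bound. ∎

**Remark 15** Given subgradients of norm at most $3$ in the dual of $\ell^p$, mirror descent solves the systems in Theorem 14(ii) with error $O(N^{-1/2})$ [6]. Since $1-1/p<1/2$, exact resolvents are here less useful than subgradients in the worst case, although one resolvent call solves either problem alone to any accuracy. We have not determined whether a uniform bound on the number of calls, for every accuracy, forces $X$ to be superreflexive.

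## 4 An explicit example

The systems of Section 3 are built against a given method. For box constraints in $L^2$, one family of systems defeats all resolvent methods, at every accuracy below $1/2$.

**Example** *Let $H=L^2(0,1)$, $C=\{x:0\le x\le1\}$, $M=2$ and $0<\varepsilon<1/2$. There are minimization systems indexed by $\omega\in\{0,1\}^{\mathbb N}$, whose functions are Lipschitz in the $L^\infty$ norm, such that each resolvent method outputs an $\varepsilon$-solution for at most countably many $\omega$.*

**Proof:** There are three steps.

Step 1. The systems.

Choose $\lambda>0$ with $(1-\varepsilon)(1-3\lambda)>1/2$. Let $(h_m)$ be $L^2$-dense in $\{h:-1\le h\le1\}$, with every term repeated infinitely often. Put $I_j=(4^{-j},4^{1-j})$ for $j\ge1$.

Let $\bar x^\omega$ equal $1-2\lambda$ on $I_j$ if $\omega_j=1$, and $2\lambda$ on $I_j$ if $\omega_j=0$. Let $a_{1,m}^\omega$ and $a_{2,m}^\omega$ agree with $\bar x^\omega$ on $(4^{-m},1)$. On $(0,4^{-m})$, let the first equal $1-2\lambda$ and the second equal $2\lambda$. Define

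$$z_{k,m}^\omega=a_{k,m}^\omega+\frac\lambda m h_m,\qquad K_k^\omega=\overline{\operatorname{conv}}\{z_{k,m}^\omega:m\ge1\},\qquad g_k=g_{K_k^\omega}.$$

Since $\|a_{k,m}^\omega-\bar x^\omega\|\le2^{-m}$, we have $z_{k,m}^\omega\to\bar x^\omega$. So $\bar x^\omega$ is a common zero of $g_1$ and $g_2$. The elements of $K_k^\omega$ take values in $[\lambda,1-\lambda]$. By Lemma 6(iv), $g_k$ is $1/\lambda$-Lipschitz in $X=L^\infty$.

Step 2. A method has only countably many possible outputs.

Fix a call $(k,r,q)$ and a sequence $\omega$. Let $u$ be the answer, and suppose that $\xi=q-u\ne0$. For infinitely many $m$ we have $\langle\xi,h_m\rangle\ge\frac12\|\xi\|_1$, and for these $m$

$$\langle\xi,z_{k,m}^\omega-\bar x^\omega\rangle\ge\frac{\lambda\|\xi\|_1}{2m}-2^{-m}\|\xi\|.$$

The right side is positive for large $m$. Thus the maximum of $\langle\xi,\cdot\rangle$ on $K_k^\omega$ exceeds its value at $\bar x^\omega$, and only finitely many $z_{k,m}^\omega$ attain it. By Lemma 7, there is $m$ such that all maximizers lie in

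$$K^{(m)}=\operatorname{conv}\{z_{k,1}^\omega,\dots,z_{k,m}^\omega\}.$$

Write $u=(1-t)y+tc$ with $t=g_k(u)$, $y\in K_k^\omega$ and $c\in C$. If $t<1$, then (4) shows that $y$ is such a maximizer. If $t=1$, the choice of $y$ is free. In both cases $(u,t)\in E_{K^{(m)}}$, and so $u=T_r^{K^{(m)}}q$.

The set $K^{(m)}$ depends only on $m$ and $\omega_1,\dots,\omega_m$. Hence, as $\omega$ varies, a given call has only countably many possible answers, including the answer $q$. By induction on the number of calls, a method has only countably many possible outputs on the whole family.

Step 3. A point is an $\varepsilon$-solution for at most one $\omega$.

Let $G(u)\le\varepsilon$, and let $\chi_j(u)$ be the mean of $u$ on $I_j$. If $\omega_j=1$, then $\chi_j\ge1-3\lambda$ on $K_1^\omega$. Lemma 6(iii) gives

$$\chi_j(u)\ge(1-3\lambda)(1-\varepsilon)>\tfrac12.$$

If $\omega_j=0$, the same argument with $1-\chi_j$ and $K_2^\omega$ gives $\chi_j(u)<1/2$. So $u$ determines $\omega$. Together with Step 2, this proves the claim. ∎

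The example also covers a randomly chosen resolvent method, provided its outputs are jointly measurable in $\omega$ and the random seed. Consider the event that some output recovers $\omega$ by the rule in Step 3. It is measurable, and for each seed it contains only countably many $\omega$. Choose $\omega$ by fair coin tosses. By Fubini's theorem, for almost every $\omega$ the method almost surely outputs no $\varepsilon$-solution.

Finally, apply algorithm (2) to this family with $S_i=I$ and any fixed data allowed by Theorem 1. For every $\omega$, the points $u_n$ converge in norm to a common solution $x^*$, and $g_2(u_n)\to0$ by Lemma 3. Yet for all but countably many $\omega$,

$$F_1(u_n,x^*)<-\varepsilon\qquad\text{for all large }n.$$
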